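\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calB}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\title{Dimension reduction in batches and a cube-root threshold\\ for learning symmetric properties of quantum states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random dimension reduction allows one to estimate the trace distance or fidelity of two rank-$r$ states from $O(r^2)$ copies in any ambient dimension $d$, provided that all copies are processed together. We determine what remains of this guarantee when only $t$ copies can be measured at a time.

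For every fixed error below $1/2$, the ambient dimension becomes irrelevant at $t=\Theta(r^{1/3})$. Below this threshold, even adaptive protocols need $\Omega(\sqrt d)$ copies. Above it, we determine the dimension-free sample complexity up to a constant factor in the exponent. It is $\exp\Theta(r^{1/3}\log(2r^{2/3}/t))$ until $t=r^{2/3}$, and $\exp\Theta((r^2/t)^{1/4}+\log r)$ afterwards. In particular, polynomially many copies suffice if and only if $t=\Omega(r^2/\log^4r)$. The same results hold for Tsallis relative entropies, the squared Hellinger distance, and the spectrum. The lower bounds rest on a converse to dimension reduction: a protocol using $o(\sqrt d)$ copies may as well reduce the dimension of each batch separately.
\end{abstract}

\section{Introduction}

Suppose that samples from a distribution with small support arrive in batches, written in an enormous alphabet. The size of the alphabet causes no statistical difficulty. One gives each new symbol a short name and keeps a dictionary, so that the names stay consistent from one batch to the next.

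For low-rank quantum states, the role of renaming is played by the random dimension reduction channel $\mathcal R$ of Lowe and Tan~\cite{LT26}, which appeared earlier in the study of universal decoders~\cite{YSM23}. For every isometry $W\colon\C^k\to\C^d$, it satisfies
\[
\mathcal R\bigl(W^{\otimes n}X(W^\dagger)^{\otimes n}\bigr)=\E_{\bm U\sim\mathrm U(k)}\,\bm U^{\otimes n}X(\bm U^\dagger)^{\otimes n}.
\]
Following it with tomography estimates distances between rank-$r$ states from $O(r^2)$ copies, whatever the value of $d$. However, the channel leaves no classical dictionary behind. If it is applied to two batches, the outputs come in unrelated bases.

Lowe and Tan observe that some joint processing is unavoidable, since single-copy measurements need $\Omega(\sqrt d)$ copies even for pure states~\cite{ALL22}. Between one copy and $r^2$ copies lies the question of this paper: \emph{how many copies must be measured together before the ambient dimension stops mattering, and what do smaller batches cost?} A natural guess for the threshold is $r$, the number of moments that determine a spectrum of rank $r$. We show that it is $r^{1/3}$, and that polynomial sample complexity nevertheless requires batches of nearly $r^2$ copies.

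\subsection{Our results}

A \emph{$t$-copy protocol} works in rounds. In each round it measures $\rho^{\otimes a}\otimes\sigma^{\otimes b}$ for some $1\le a+b\le t$ and keeps only the classical outcome. The numbers $a,b$ and the measurement may be chosen randomly and adaptively. We consider four estimation tasks:
\begin{itemize}
\item the trace distance $D_{\mathrm{tr}}=\frac12\|\rho-\sigma\|_1$;
\item the fidelity $F=\|\sqrt\rho\sqrt\sigma\|_1^2$;
\item the overlap $Q_\alpha=\tr(\rho^\alpha\sigma^{1-\alpha})$ for fixed $0<\alpha<1$, an affine function of the $\alpha$-Tsallis relative entropy (the squared Hellinger distance when $\alpha=1/2$);
\item the sorted spectrum of $\rho$, in total variation distance.
\end{itemize}
Fix a task and an error $0<\epsilon<1/2$. Let $N(r,t,d)$ be the least worst-case number of copies with which a $t$-copy protocol succeeds with probability at least $2/3$ on all states of rank at most $r$ on $\C^d$.

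\paragraph{The cost of forgetting the dimension.} Define
\[
\Phi(r,t)=\begin{cases} r^{1/3}\log(2r^{2/3}/t), & t\le r^{2/3},\\ (r^2/t)^{1/4}+\log r, & t>r^{2/3}.\end{cases}
\]

\begin{theorem}[Batch size versus sample complexity]\label{thm:main}
There are constants $c,C>0$, depending only on the task and on $\epsilon$, such that the following hold for all sufficiently large $r$ and all $d\ge r$.
\begin{enumerate}
\item If $t\le cr^{1/3}$, then $N(r,t,d)\ge\sqrt d/4$.
\item If $t\ge Cr^{1/3}$, then
$\min\bigl\{\sqrt d/4,\ e^{c\Phi(r,t)}\bigr\}\le N(r,t,d)\le e^{C\Phi(r,t)}$.
\end{enumerate}
The upper bound is achieved by nonadaptive measurements.
\end{theorem}

Table~\ref{tab:regimes} lists the resulting regimes. For example, batches of size $t=r$ cost $\exp\Theta(r^{1/4})$ copies in total.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}ll@{}}
\toprule
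Batch size & $\sup_d N(r,t,d)$\\
\midrule
$t\le cr^{1/3}$ & $\infty$\\
$Cr^{1/3}\le t\le r^{2/3}$ & $\exp\Theta\bigl(r^{1/3}\log(2r^{2/3}/t)\bigr)$\\
$r^{2/3}\le t\le r^2/\log^4r$ & $\exp\Theta\bigl((r^2/t)^{1/4}\bigr)$\\
$t\ge r^2/\log^4r$ & $r^{\Theta(1)}$\\
\bottomrule
\end{tabular}
\caption{Dimension-free sample complexity at constant error, for each of the four tasks. The algorithm of~\cite{LT26} lies in the last row, at $t=\Theta(r^2)$.}
\label{tab:regimes}
\end{table}

\begin{corollary}\label{cor:poly}
One has $\sup_dN(r,t,d)\le\poly(r)$ if and only if $t=\Omega(r^2/\log^4r)$.
\end{corollary}

The exponents have a short informal explanation. A degree-$D$ polynomial that is bounded on $[0,L]$ resolves eigenvalues down to $L/D^2$, so reaching the scale $1/r$ requires $L\approx D^2/r$. The eigenvalues above $L$ must somehow be removed. There are at most $1/L$ of them, and spending one root on each leads to $D\approx r^{1/3}$. Alternatively, $t$ copies can filter them out down to $L\approx t^{-1/2}$, which leads to $D\approx(r^2/t)^{1/4}$.

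\paragraph{A converse to dimension reduction.} The lower bounds begin by showing that no useful dictionary can be built from few copies.

\begin{theorem}[Batches decouple]\label{thm:decouple}
Let $\rho_0,\sigma_0$ be states on $\C^k$, and let $\bm W\colon\C^k\to\C^d$ be a Haar-random isometry. Run a $t$-copy protocol that uses at most $N$ copies on $\bm W\rho_0\bm W^\dagger$ and $\bm W\sigma_0\bm W^\dagger$. Let $P$ be the law of its transcript, and let $P_{\mathrm{fresh}}$ be the law when $\bm W$ is redrawn independently in every round. Then
\[
P\ge(1-N^2/d)\,P_{\mathrm{fresh}}.
\]
In particular, the two laws are within $N^2/d$ in total variation.
\end{theorem}

One can produce $P_{\mathrm{fresh}}$ by passing each batch through $\mathcal R$ and embedding the result at random. Thus, for \emph{every} symmetric property, a protocol with $N\ll\sqrt d$ loses almost nothing by reducing the dimension of each batch separately.

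\subsection{Discussion}

The closest earlier work is by Ye, Liu, and Deng~\cite{YLD25}. They show that if two rank-$r$ spectra share their first $t$ moments, then $t$-copy protocols need $\Omega(\sqrt d/(r\sqrt{\log r}))$ copies to distinguish them. Their explicit examples concern errors that shrink with $t$, and Zeng~\cite{Zen26} studies the related threshold for estimating a fixed moment. Theorem~\ref{thm:decouple} removes the dependence on $r$ from their bound and handles Haar rotations of a fixed spectrum, a case they left open. To our knowledge, neither the threshold in terms of the rank at constant error nor the cost above it has been determined before.

With unrestricted measurements, nearly quadratic lower bounds for our tasks were proved in~\cite{FOW26,LJ26,Wan26}. The strongest at constant error is Wang's $\Omega(r^2/\log^4r)$. Bakshi, Singh, and Tan~\cite{BST26}, improving on~\cite{PSTW26}, match it for the spectrum. Corollary~\ref{cor:poly} says that every polynomial dimension-free protocol must use this many copies \emph{within a single measurement}. This differs sharply from tomography and certification, where shrinking the batches costs only a polynomial factor~\cite{CLL24,KLMR26,NZ26,WC26}. It also constrains algorithms that consume copies one at a time, such as~\cite{WZ24}: they must keep some quantum memory alive across $\Omega(r^2/\log^4r)$ consecutive copies.

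Several of our ingredients are borrowed. One-sided likelihood bounds come from~\cite{CCHL21,YLD25}, and multiplicative approximations to Haar moments appear in~\cite{Har24,SHH25}. Moment matching is a standard classical method~\cite{WY16}. Lee and Jo~\cite{LJ26} use $\Theta(\log r)$ matched moments and obtain, for different ensembles, a bound of the same shape as Lemma~\ref{lem:wss}. We need $\Theta(r^{1/3})$ exactly matched moments, which we obtain through Kane's quadrature theorem~\cite{Kan15,GP17}. Spending one root per large eigenvalue is familiar from the conjugate gradient method, where it also produces a cube root~\cite{AL86,SW09}. Finally, Lemma~\ref{lem:variance} is an operator-valued version of the variance analysis of quantum $U$-statistics in~\cite{GB10,BST26}. The algorithm of~\cite{BST26} first learns the large eigenspace and projects it away. Small batches cannot do this independently of $d$, so our bound must hold for arbitrary spectra.

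We leave the following questions open.

\paragraph{Constants and accuracy.} We do not locate the threshold within the window $cr^{1/3}<t<Cr^{1/3}$, and we do not track the dependence on $\epsilon$.

\paragraph{Other symmetric properties.} Our lower bounds apply to any property that separates nearly equal states from nearly orthogonal ones. Do batches of size $O(r^{1/3})$ suffice to learn the entire pair up to a common isometry?

\subsection{Notation}

Random matrices are written in bold, $\|\cdot\|_p$ is the Schatten norm, and $F_\pi$ permutes tensor factors according to $\pi\in\mathfrak S_n$. We write $T_k$ for the Chebyshev polynomial of the first kind. The power sum, complete homogeneous, and Schur polynomials are $p_j$, $h_j$, and $s_\lambda$, and $f^\lambda$ is the number of standard tableaux of shape $\lambda$. A protocol's private randomness is part of its transcript. We write as if outcomes were discrete; in general, probabilities should be read as densities.

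\section{Dimension reduction in batches}

\subsection{Gaussian basics}

Let $\bm G$ be a $d\times k$ matrix of independent centered complex Gaussians with $\E|\bm G_{ij}|^2=1/d$. Bombieri's inequality~\cite{BBEM90} can be stated as follows: for homogeneous polynomials $p,q$ in the entries of $\bm G$ (not involving their conjugates),
\begin{equation}\label{eq:bombieri}
\E|p(\bm G)q(\bm G)|^2\ge\E|p(\bm G)|^2\cdot\E|q(\bm G)|^2.
\end{equation}
To apply it to isometries, we compare the maps
\[
\calW_n(X)=\E\,\bm W^{\otimes n}X(\bm W^\dagger)^{\otimes n},\qquad
\calG_n(X)=\E\,\bm G^{\otimes n}X(\bm G^\dagger)^{\otimes n}.
\]

\begin{lemma}[Haar versus Gaussian embeddings]\label{lem:gauss}
If $X\succeq0$ and $n^2\le d$, then
\[
\bigl(1-\tfrac{n^2}{2d}\bigr)\,\calW_n(X)\preceq\calG_n(X)\preceq e^{n^2/(2d)}\,\calW_n(X).
\]
\end{lemma}
\begin{proof}
Wick's formula and the Jucys--Murphy factorization give
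\[
Z:=\E(\bm G^\dagger\bm G)^{\otimes n}=\sum_{\pi\in\mathfrak S_n}d^{\mathrm{cyc}(\pi)-n}F_\pi=\prod_{j=1}^n\Bigl(I+\frac1d\sum_{i<j}F_{(i\,j)}\Bigr).
\]
This is a central element of the group algebra, and we use the same letter for its action on $(\C^d)^{\otimes n}$. The factors on the right are Hermitian and commute, so the spectrum of $Z$ lies in $[1-n^2/(2d),\,e^{n^2/(2d)}]$.

By unitary invariance, both $\calG_n(X)$ and $Z\calW_n(X)$ lie in the span of the permutation operators. Both have trace $\tr(F_\pi ZX)$ against $F_\pi$, so they are equal. The claim follows because $Z$ commutes with $\calW_n(X)\succeq0$.
\end{proof}

\subsection{Proof of decoupling}

\begin{proof}[Proof of Theorem~\ref{thm:decouple}]
We may assume $N^2\le d$ and condition on the private randomness. A transcript specifies, for each round $j$, a POVM element $E_j\succeq0$ and a tensor product $X_j$ of $n_j$ copies of $\rho_0$ and $\sigma_0$. Put $n=\sum_jn_j\le N$. The function
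\[
\psi_j(G)=\bigl\|E_j^{1/2}G^{\otimes n_j}X_j^{1/2}\bigr\|_2^2
\]
is a sum of squared moduli of homogeneous polynomials in $G$. The transcript has probability $\E\prod_j\psi_j(\bm W)$ under $P$ and $\prod_j\E\psi_j(\bm W)$ under $P_{\mathrm{fresh}}$. Apply Lemma~\ref{lem:gauss} to $\bigotimes_jX_j$, then~\eqref{eq:bombieri} term by term, and then Lemma~\ref{lem:gauss} to each $X_j$:
\begin{align*}
\E\prod_j\psi_j(\bm W)&\ge e^{-n^2/(2d)}\,\E\prod_j\psi_j(\bm G)\ge e^{-n^2/(2d)}\prod_j\E\psi_j(\bm G)\\
&\ge e^{-n^2/(2d)}\prod_j\Bigl(1-\frac{n_j^2}{2d}\Bigr)\prod_j\E\psi_j(\bm W).
\end{align*}
The prefactor is at least $1-n^2/d$.
\end{proof}

\section{Lower bounds from matching spectra}

\subsection{Defining the spectra}

We need two spectra with as many equal moments as possible, one nearly uniform and the other nearly orthogonal to uniform. In this subsection, the constants in $O(\cdot)$ are absolute.

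\begin{lemma}[Matching $r^{1/3}$ moments]\label{lem:spectra}
For every sufficiently small $\gamma>0$ there is $K\ge2/\gamma$ with the following property. For all positive integers $D$ and $r\ge KD^3$, there are probability vectors $x,y\in\mathbb R^r$ such that:
\begin{enumerate}
\item $p_j(x)=p_j(y)$ for $1\le j\le D$, and all entries are at most $KD^2/r$;
\item $x$ has $(1-O(\gamma))r$ zero entries, and $y$ is within $O(\gamma)$ of uniform in total variation;
\item $x$ and $y$ share a block of $\ell=\lceil\gamma r\rceil$ equal entries, of total mass at least $\gamma/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first allow fractional multiplicities. Let $T(\xi)=T_D(1-2\xi/D^2)$. Its roots are $\xi_j=D^2\sin^2(\theta_j/2)$, where $\theta_j=(2j-1)\pi/(2D)$ for $1\le j\le D$. They satisfy
\[
\xi_j\ge(j-\tfrac12)^2,\qquad|T'(\xi_j)|=\frac{2}{D\sin\theta_j}\ge\xi_j^{-1/2}.
\]
Since $T(\xi)=\prod_j(1-\xi/\xi_j)$ and $\sum_j1/\xi_j<5$, we have $1-5\xi\le T(\xi)\le1$ on $[0,1/4]$. Set
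\[
A(s)=s(1-s)(1-\gamma s)\,T(\gamma^2s).
\]
This polynomial has $D+3$ simple roots in $[0,S]$, where $S=D^2/\gamma^2$. By Lagrange interpolation, the signed measure with weight $1/A'(s)$ at each root $s$ annihilates all polynomials of degree at most $D$.

The weight at $0$ is $1$. The weight at $1$ is $-1/((1-\gamma)T(\gamma^2))\in[-1-O(\gamma),-1]$, and the weight at $1/\gamma$ is positive. At $s_j=\xi_j/\gamma^2\ge2/\gamma$ we have $|A'(s_j)|\ge\frac14\gamma^3s_j^3\xi_j^{-1/2}$, so
\[
\sum_j\frac{s_j}{|A'(s_j)|}\le4\gamma\sum_j\xi_j^{-3/2}=O(\gamma).
\]
Separating signs gives nonnegative measures $\nu_0,\nu_1$ on $[1,S]$ such that $\delta_0+\nu_0$ and $\delta_1+\nu_1$ have the same moments of orders $0,\dots,D$, and $\int s\,d\nu_1=O(\gamma)$. In particular, $\nu_0$ and $\nu_1$ have a common total mass $\mu=O(\gamma)$.

Next we make the multiplicities integral. Put
\[
n=\Bigl\lfloor\frac{r-\ell-4D}{1+\mu}\Bigr\rfloor,\qquad\beta=r-\ell-n(1+\mu)\in[4D,4D+2],
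\]
and let $\nu_{\mathrm{arc}}$ be the arcsine law on $[0,S]$. For $i\in\{0,1\}$, the measure $n\nu_i+\beta\nu_{\mathrm{arc}}$ has integer mass $r-\ell-n$. By Lemma~\ref{lem:kane}, its first $D$ moments are the power sums of $r-\ell-n$ points in $[0,S]$. Append $n$ copies of the number $i$ and $\ell$ copies of $1$ to these points.

We obtain two lists of length $r$ with the same first $D$ power sums. For $K$ large, $\beta S\le\gamma r$ and $n=(1-O(\gamma))r$. The common sum of the lists is therefore
\[
n\Bigl(1+\int s\,d\nu_1\Bigr)+\frac{\beta S}2+\ell=(1\pm O(\gamma))\,r.
\]
Dividing lists $0$ and $1$ by this sum gives $x$ and $y$, respectively.
\end{proof}

\subsection{Weak Schur sampling beyond the matched moments}

If $\rho_0$ has spectrum $x$, the unitary twirl of $\rho_0^{\otimes n}$ is a mixture of fixed, mutually orthogonal states with weights $f^\lambda s_\lambda(x)$, for $\lambda\vdash n$. The trace distance between the twirls for $x$ and $y$ is thus
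\[
\Delta_n=\frac12\sum_{\lambda\vdash n}f^\lambda|s_\lambda(x)-s_\lambda(y)|.
\]
This vanishes for $n\le D$, because $s_\lambda$ is a polynomial in $p_1,\dots,p_n$. We show that it stays exponentially small for much larger $n$. The shared block acts as noise that hides the higher moments.

\begin{lemma}[Higher moments are hidden]\label{lem:wss}
Let $x,y$ be as in Lemma~\ref{lem:spectra}. There is $K'\ge1$, depending only on $\gamma$, such that if $\zeta:=K'D^2\sqrt t/r\le1/2$, then $\Delta_n\le4r^3\zeta^D$ for all $1\le n\le t$.
\end{lemma}
\begin{proof}
We use the standard identities recalled in Appendix~\ref{sec:misc}. We may assume $r^2\zeta^D\le1$, as otherwise there is nothing to prove. Let $v$ be the shared block, let $\theta\ge\gamma/2$ be its mass, and let $y'$ be the rest of $y$. Put $h=\lfloor\ell/2\rfloor$.

We work with formal symmetric power series $G=\sum_\lambda c_\lambda s_\lambda(z)$ in $h$ variables $z$, so that $\lambda$ ranges over partitions with at most $h$ rows. With $w_\lambda=n^{|\lambda|}f^\lambda/|\lambda|!$, define
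\[
\|G\|_{(1)}=\sum_\lambda|c_\lambda|w_\lambda,\qquad\|G\|_{(2)}^2=\sum_\lambda|c_\lambda|^2\frac{w_\lambda}{s_\lambda(v)}.
\]
The first norm is submultiplicative by~\eqref{eq:lr}. For a nonnegative vector $a$, let $H_a=\sum_\lambda s_\lambda(a)s_\lambda(z)$. Since $\sum_{\lambda\vdash j}f^\lambda s_\lambda=p_1^j$, we have $\|H_a\|_{(1)}\le e^{np_1(a)}$. Together with Cauchy--Schwarz, this gives
\begin{equation}\label{eq:norms}
\|H_v\|_{(2)}\le e^{n\theta/2},\qquad\|G\|_{(1)}\le e^{n\theta/2}\|G\|_{(2)}.
\end{equation}
By the Cauchy identity~\eqref{eq:cauchy},
\[
H_x-H_y=H_{y'}H_v(e^\Xi-1),\qquad\Xi=\sum_{j>D}\frac{p_j(x)-p_j(y)}{j}\,p_j(z).
\]

We bound multiplication by $\Xi$ in the second norm. By the hook-content formula, $w_\lambda/s_\lambda(v)$ is the product over the boxes of $\lambda$ of
\[
\frac{n}{\theta\,(1+\mathrm{content}/\ell)}\le\frac{2n}{\theta}.
\]
By the Murnaghan--Nakayama rule, multiplication by $p_j(z)$ adds $j$ boxes, and its matrix has at most $h$ nonzero entries, all $\pm1$, in each row and column. Its operator norm for $\|\cdot\|_{(2)}$ is therefore at most $h(2n/\theta)^{j/2}$. Let $L=KD^2/r$, so that $|p_j(x)-p_j(y)|\le L^{j-1}$. For $K'$ large we have $L\sqrt{2n/\theta}\le\zeta$, and multiplication by $\Xi$ has norm at most $(h/L)\sum_{j>D}\zeta^j\le r^2\zeta^D$. Using~\eqref{eq:norms},
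\[
\|H_x-H_y\|_{(1)}\le e^{n(1-\theta)}e^{n\theta}\bigl(e^{r^2\zeta^D}-1\bigr)\le2e^nr^2\zeta^D.
\]
Keep only the terms of degree $n$, and use $n!\le e\sqrt n\,(n/e)^n$ and $n\le r^2$. It follows that partitions with at most $h$ rows contribute at most $3r^3\zeta^D$ to $\Delta_n$.

For the remaining partitions we use the RSK correspondence. A union bound over decreasing subsequences shows that their total weight under $x$ is at most
\[
\binom n{h+1}\frac1{(h+1)!}\le\Bigl(\frac{e\sqrt n}{h+1}\Bigr)^{2(h+1)}\le\zeta^D.
\]
The last step uses $2(h+1)\ge\gamma r\ge D$ and $K'\ge2e/\gamma$. The same bound holds under $y$.
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Let $\sigma_0=I/r$, let $\rho_0$ be $\operatorname{diag}(x)$ or $\operatorname{diag}(y)$, and embed both states by one Haar-random isometry $\C^r\to\C^d$. As $\gamma\to0$, the triple $(D_{\mathrm{tr}},F,Q_\alpha)$ tends to $(1,0,0)$ for $x$ and to $(0,1,1)$ for $y$, uniformly in $r$ and $D$. Indeed, $Q_\alpha\le O(\gamma)^{1-\alpha}$ for $x$ by H\"older's inequality, while $Q_\alpha\ge1-D_{\mathrm{tr}}$ and $F=Q_{1/2}^2$ for commuting states. The distance between the sorted spectra also tends to $1$. Fix $\gamma$ so that the relevant gap exceeds $2\epsilon$.

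Suppose that a protocol succeeds with $N\le\sqrt d/4$ copies. Its two transcript laws are at distance at least $1/3$. By Theorem~\ref{thm:decouple}, the corresponding fresh laws are at distance at least $1/3-2/16>1/5$. With a fresh isometry, a round receives $\calW_{a+b}(\rho_0^{\otimes a}\otimes\sigma_0^{\otimes b})$. As $\sigma_0$ is unitarily invariant, this state is unchanged if $\rho_0^{\otimes a}$ is first twirled. A hybrid argument over the at most $N$ rounds gives
\begin{equation}\label{eq:hybrid}
N\max_{n\le t}\Delta_n\ge1/5.
\end{equation}

Fix $c_1>0$ with $Kc_1^3\le1$ and $K'c_1^2\le1/2$, and first take $D=\lfloor c_1r^{1/3}\rfloor$. If $t\le D$, the left-hand side of~\eqref{eq:hybrid} is zero. This contradiction proves the first part of the theorem. If $t\le r^{2/3}$, then $\zeta\le\frac12(t/r^{2/3})^{1/2}$, and Lemma~\ref{lem:wss} gives
\[
\log N\ge\tfrac12D\log(4r^{2/3}/t)-O(\log r)=\Omega(\Phi(r,t)).
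\]
If $t>r^{2/3}$, take $D=\lfloor c_1(r^2/t)^{1/4}\rfloor$ instead. Then $\zeta\le1/2$ and $\log N\ge D\log2-O(\log r)$, which holds trivially when $D=0$. Moreover $N>r^{2/3}$, since otherwise the protocol would be a $\lfloor r^{2/3}\rfloor$-copy protocol violating the previous case. A suitable convex combination of these two bounds on $\log N$ gives $\log N=\Omega(\Phi(r,t))$.
\end{proof}

\section{Upper bounds from polynomial resolvents}

We first express each property through products of a constant number of approximate resolvents (Lemma~\ref{lem:formulas}). We then realize these resolvents by low-degree polynomials (Lemma~\ref{lem:filter}), and show that small batches can estimate the resulting traces (Lemma~\ref{lem:variance}). Throughout, $\tau=(\rho+\sigma)/2$.

\subsection{Symmetric properties from approximate resolvents}

Let $(R_s)$ be a family of real polynomials depending continuously on $s\in[\delta/r,1/\delta]$. We call it a \emph{$\delta$-resolvent} for a state $\omega$ if
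\[
|(s+x)R_s(x)-1|\le\delta
\]
for all such $s$ and all eigenvalues $x$ of $\omega$. A \emph{word} is a formal product that starts with $\rho$ or $\sigma$ and whose other factors are of the form $\rho$, $\sigma$, $R_s(\rho)$, $R_s(\sigma)$, or $R_s(\tau)$. An \emph{expression of size $L$} is an integral of traces of words of length at most $L$, against a signed measure of total variation at most $L$. The measure may depend on $r$, but not on the states or on $(R_s)$.

\begin{lemma}[Resolvent formulas]\label{lem:formulas}
Let $f$ be $D_{\mathrm{tr}}$, $\sqrt F$, $Q_\alpha$, or $\tr\phi(\rho)$ for a $1$-Lipschitz function $\phi$ with $\phi(0)=0$. For every $\epsilon'>0$ there are $\delta,L$, independent of $r,d,\phi$, and an expression $\Psi$ of size $L$ with the following property. If $\rho,\sigma$ have rank at most $r$ and $(R_s)$ is a $\delta$-resolvent for $\rho$, $\sigma$, and $\tau$, then $|f-\Psi|\le\epsilon'$.
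\end{lemma}
\begin{proof}
In each case we bound the error by a quantity that tends to zero with $\delta$.

\emph{Trace distance and fidelity.} Let $(B,\omega,\omega')$ be $(\frac{\rho-\sigma}2,\tau,\tau)$ or $(\sqrt\rho\sqrt\sigma,\rho,\sigma)$. Then $f=\|B\|_1\le1$, and $B$ has at most $2r$ nonzero singular values $b_1\ge b_2\ge\cdots$. For $\kappa\ge0$, define
\[
B_s=(s+\kappa\omega)^{-1/2}B(s+\kappa\omega')^{-1/2},\qquad J(\kappa)=\frac1\pi\int_0^\infty\log\det(I+B_s^\dagger B_s)\,ds.
\]
Since $\int_0^\infty\log(1+b^2/s^2)\,ds=\pi b$, we have $J(0)=f$. Minus the derivative of the integrand in $\kappa$ is
\[
\tr\Bigl[\frac{\omega}{s+\kappa\omega}\cdot\frac{B_sB_s^\dagger}{I+B_sB_s^\dagger}\Bigr]+\tr\Bigl[\frac{\omega'}{s+\kappa\omega'}\cdot\frac{B_s^\dagger B_s}{I+B_s^\dagger B_s}\Bigr]\ge0.
\]
The $i$th singular value of $B_s$ is at most $b_i/s$. Let $x_1\ge x_2\ge\cdots$ be the eigenvalues of $\omega$. By von Neumann's trace inequality and $s+\kappa x\ge2\sqrt{s\kappa x}$, the first trace contributes at most
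\[
\frac1\pi\int_0^\infty\sum_i\frac{\sqrt{x_i}}{2\sqrt{\kappa s}}\,\frac{b_i^2}{s^2+b_i^2}\,ds=\frac{\sum_i\sqrt{x_ib_i}}{2\sqrt{2\kappa}}\le\frac1{2\sqrt{2\kappa}},
\]
and so does the second. Integrating in $\kappa$ gives $0\le f-J(\kappa)\le\sqrt{2\kappa}$.

Take $\kappa=\sqrt\delta$. As $\log(1+u^2)\le\min\{u^2,4\sqrt u\}$ and $\sum_i\sqrt{b_i}\le\sqrt{2r}$, restricting the integral to $[\kappa/r,1/\kappa]$ costs another $O(\sqrt\kappa)$. Substitute $\kappa s$ for $s$, and note that
\[
B_{\kappa s}=\kappa^{-1}(s+\omega)^{-1/2}B(s+\omega')^{-1/2}
\]
has operator norm at most $1/\kappa$. For the trace distance, this uses $-\tau\preceq B\preceq\tau$. Replacing the two resolvents by $R_s(\omega)$ and $R_s(\omega')$ multiplies each singular value by a factor in $[1-\delta,1+\delta]$. By the Weierstrass theorem applied to $\log(1+u)/u$, there is a polynomial $A$, depending only on $\delta$, with $A(0)=0$ and $|A(u)-\log(1+u)|\le\delta\log(1+u)$ on $[0,4/\delta]$. Both approximations change the integrand by a relative error $O(\delta)$. Since $J(\kappa)\le1$, cyclicity of the trace gives
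\[
f=\frac{\sqrt\delta}\pi\int_{1/r}^{1/\delta}\tr A(Y_s/\delta)\,ds+O(\delta^{1/4}),
\]
where $Y_s=\bigl(\frac{\rho-\sigma}2R_s(\tau)\bigr)^2$ or $Y_s=\rho R_s(\rho)\,\sigma R_s(\sigma)$, respectively.

\emph{The overlap.} Start from $x^\alpha=\frac{\sin\pi\alpha}\pi\int_0^\infty s^{\alpha-1}\frac x{s+x}\,ds$ and set
\[
g_\alpha(x)=\frac{\sin\pi\alpha}\pi\int_{\delta/r}^{1/\delta}s^{\alpha-1}xR_s(x)\,ds.
\]
Then $g_\alpha(0)=0$, and at each nonzero eigenvalue $x$ we have $|g_\alpha(x)-x^\alpha|\le\delta x^\alpha+O((\delta/r)^\alpha+\delta^{1-\alpha}x)$. Hence $\|g_\alpha(\rho)-\rho^\alpha\|_{1/\alpha}=O(\delta^\alpha+\delta^{1-\alpha})$, and likewise for $\sigma$ with $1-\alpha$ in place of $\alpha$. By H\"older's inequality, $\tr[g_\alpha(\rho)g_{1-\alpha}(\sigma)]$ approximates $Q_\alpha$ with an error of the same order.

\emph{Lipschitz functions.} Let $\chi$ be the piecewise linear function that equals $0$ below $\frac12-\delta$ and $1$ above $\frac12+\delta$. Approximating $\chi(u)/u^2$ gives a polynomial $A$ with $|A(u)-\chi(u)|\le\delta u^2$ on $[0,2]$. For an eigenvalue $x$, we have $\chi(xR_s(x))=\mathbf 1[s<x]$ unless $|s-x|=O(\delta x)$. Also $\int(xR_s(x))^2\,ds\le4x$. Since $\phi(x)=\int_0^1\phi'(s)\mathbf 1[s<x]\,ds$, summing over the at most $r$ nonzero eigenvalues gives
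\[
\tr\phi(\rho)=\int_{\delta/r}^1\phi'(s)\tr A(\rho R_s(\rho))\,ds+O(\delta).\qedhere
\]
\end{proof}

\subsection{Defining the polynomials}

Fix $\delta$ and an integer $1\le m\le r$, which will be determined by the batch size. Set
\[
M=\max\{m,r^{1/3}\},\qquad k=\bigl\lceil\delta^{-1}\sqrt{r/M}\,\bigr\rceil,\qquad D=7k,
\]
and consider the family of polynomials
\[
\calB=\bigl\{(mx)^j(1-x)^i:\ i,j\in\mathbb Z,\ 0\le mj\le i\le mD\bigr\}.
\]
The resolvents below depend on the unknown states. This is harmless, because the algorithm uses only $\calB$.

\begin{lemma}[Low-degree resolvents]\label{lem:filter}
Any six states have a common $\delta$-resolvent $(R_s)$ such that each $R_s$ is a linear combination of elements of $\calB$ whose coefficients have absolute sum at most $2mDr\delta^{-1}(4M/m)^D$.
\end{lemma}
\begin{proof}
If $m<r^{1/3}$, let $\Lambda$ be the set of eigenvalues of the six states that exceed $1/M$. Then $|\Lambda|\le6M=6\sqrt{r/M}\le6k$. If $m\ge r^{1/3}$, let $\Lambda=\varnothing$. Define
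\[
q_0(x)=T_k(1-Mx)\prod_{a\in\Lambda}\Bigl(1-\frac xa\Bigr),\qquad q(x)=(1-x)^{mD}q_0(x),\qquad R_s(x)=\frac{1-q(x)/q(-s)}{s+x}.
\]
For $s\ge\delta/r$ we have $q(-s)\ge T_k(1+Ms)\ge k^2Ms\ge1/\delta$. To see that $(R_s)$ is a $\delta$-resolvent, it thus suffices to show that $|q(x)|\le1$ at every eigenvalue $x$. This is clear when $x\le1/M$. For larger eigenvalues, $q(x)=0$ if $m<r^{1/3}$. Otherwise $M=m$, and $|T_k(1-mx)|\le(2mx)^k\le e^{kmx}$ is offset by $(1-x)^{mD}\le e^{-Dmx}$.

It remains to bound the coefficients. The roots $a_1,a_2,\dots$ of $q$ are positive, and there are at most $2mD$ of them. List the $mD$ roots of $(1-x)^{mD}$ first. Telescoping gives
\[
R_s(x)=\sum_l\frac1{a_l+s}\prod_{i<l}\frac{a_i-x}{a_i+s}.
\]
Each summand is either a multiple of $(1-x)^i$ with $i\le mD$, or $(1-x)^{mD}$ times a polynomial in $mx$ of degree at most $D$. Its coefficients have absolute sum at most
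\[
\frac1s\prod_{q_0(a)=0}\Bigl(1+\frac1{ma}\Bigr)\le\frac r\delta\Bigl(\frac Mm\Bigr)^Dq_0(-1/M),
\]
where roots are counted with multiplicity. Finally, $q_0(-1/M)\le T_k(2)\,2^{|\Lambda|}\le4^D$.
\end{proof}

\subsection{Estimating the polynomials}

Consider a probe register $0$ and registers $1,\dots,n$ holding copies of a state $\omega$. Let $\omega^{(i)}$ denote $\omega$ acting on register $i$. Put $\calE_i(Y)=\tr_i(\omega^{(i)}Y)$, extended by the identity on register $i$, and let $\calE=\calE_1\cdots\calE_n$. These maps are unital and completely positive, and operators acting trivially on register $i$ can be pulled out of $\calE_i$ on either side.

\begin{lemma}[Variance for an arbitrary spectrum]\label{lem:variance}
There is an absolute constant $C_0$ with the following property. For $g\in\calB$ and $n\ge C_0m(m+D)$, there is a Hermitian operator $\widehat g$ on registers $0,\dots,n$ such that, for every state $\omega$,
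\[
\calE(\widehat g)=g(\omega^{(0)}),\qquad\|\calE(\widehat g^{\,2})\|_\infty\le m^2e^{O(D)}.
\]
\end{lemma}
\begin{proof}
Write $g(x)=\sum_lg_lx^l$, which has degree at most $2mD\le n$. For $S\subseteq[n]$, let $C_S$ be the average of the $|S|!$ operators that permute $\{0\}\cup S$ in a single cycle. Define
\[
\widehat g=\sum_lg_l\binom nl^{-1}\sum_{|S|=l}C_S.
\]

\emph{Orthogonal decomposition.} Applying $\calE_i$ to a cycle through $i$ deletes $i$ and leaves a factor $\omega$ on its predecessor. Let $A\subseteq S$ have size $a$, and let $|S|=l$. A uniform cycle on $\{0\}\cup S$ induces a uniform cycle on $\{0\}\cup A$ and, independently, one of the $\binom la$ equally likely lists of gap lengths. Hence
\[
\Bigl(\prod_{i\in S\setminus A}\calE_i\Bigr)C_S=\binom la^{-1}h_{l-a}\bigl(\omega^{(i)}:i\in\{0\}\cup A\bigr)\,C_A.
\]
The polynomial $\sum_lg_lh_{l-a}$ in $a+1$ variables is the divided difference $g[\,\cdot\,]$. Counting the sets $S\supseteq A$, we obtain
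\[
\widehat g_A:=\prod_{i\in A}(1-\calE_i)\prod_{i\in[n]\setminus A}\calE_i\ \widehat g=\binom na^{-1}\prod_{i\in A}(1-\calE_i)\,H_A,\qquad H_A=g\bigl[\omega^{(i)}:i\in\{0\}\cup A\bigr]C_A.
\]
The two factors of $H_A$ commute, so $H_A$ is Hermitian. The case $A=\varnothing$ gives $\calE(\widehat g)=g(\omega^{(0)})$. We have $\widehat g=\sum_A\widehat g_A$, and $\calE(\widehat g_A\widehat g_{A'})=0$ for $A\ne A'$. Moreover, $\calE((Y-\calE_iY)^2)=\calE(Y^2)-\calE((\calE_iY)^2)\preceq\calE(Y^2)$ for Hermitian $Y$. Therefore
\begin{equation}\label{eq:hoeffding}
\calE(\widehat g^{\,2})\preceq\sum_{a=0}^{2mD}\binom na^{-1}\calE(H_{[a]}^2).
\end{equation}

\emph{Counting cycles.} Let $x_1,x_2,\dots$ be the eigenvalues of $\omega$. The operator $\calE(H_{[a]}^2)$ on the probe commutes with every unitary that commutes with $\omega$, so it is diagonal in an eigenbasis. Its $v$th entry is
\[
\sum_{i_1,\dots,i_a}x_{i_1}\cdots x_{i_a}\,g[x_v,x_{i_1},\dots,x_{i_a}]^2\,\bigl\|C_{[a]}|v,i_1,\dots,i_a\rangle\bigr\|^2.
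\]
Suppose that the indices $i_1,\dots,i_a$ occur with multiplicities $n_1,n_2,\dots$. The last vector is an average of $a!$ basis vectors, none repeated more than $(a+1)\prod_jn_j!$ times. Its squared norm is at most $(a+1)\prod_jn_j!/a!$, and so the entry is at most
\begin{equation}\label{eq:entry}
(a+1)\sum_{i_1\le\dots\le i_a}x_{i_1}\cdots x_{i_a}\,g[x_v,x_{i_1},\dots,x_{i_a}]^2.
\end{equation}

\emph{Bounding the divided differences.} Put $u=(D+a)/(mD)\in[1/m,3]$, and let $\Gamma$ be the boundary of the triangle with vertices $-u$ and $(3\pm\mathrm i)/2$. For $z\in\Gamma$ and $x\in[0,1]$, we have $|z-x|\ge(x+u)/10$. Each $z\in\Gamma$ equals $-(1-\theta)u+\theta z'$ with $\theta\in[0,1]$, $|1-z'|\le3/4$, and $|z'|\le2$. Thus
\[
|1-z|\le e^{u-\theta/4},\qquad|mz|\le8e^{m(u+\theta/4)}.
\]
Since $g=(mx)^j(1-x)^i$ with $mj\le i\le mD$, it follows that $|g(z)|\le8^De^{2mDu}=8^De^{2(D+a)}$ on $\Gamma$. Cauchy's formula for divided differences now gives
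\[
|g[x_v,x_{i_1},\dots,x_{i_a}]|\le me^{O(D+a)}\prod_{l=1}^a\frac1{x_{i_l}+u}.
\]
So~\eqref{eq:entry} is at most $m^2e^{O(D+a)}h_a(y)$, where $y_i=x_i/(x_i+u)^2$. Here $\sum_iy_i\le m^2$ and $\max_iy_i\le1/u$, whence
\[
a!\,h_a(y)=\sum_{\pi\in\mathfrak S_a}\ \prod_{\text{cycles }c\text{ of }\pi}p_{|c|}(y)\le\prod_{l=0}^{a-1}\Bigl(m^2+\frac lu\Bigr)\le(m^2+mD)^a.
\]
Finally, $\binom na^{-1}\le a!\,(e/n)^a$. The $a$th term of~\eqref{eq:hoeffding} therefore has norm at most $m^2e^{O(D)}(C_1m(m+D)/n)^a$ for an absolute constant $C_1\ge1$. Take $C_0=2C_1$ and sum the geometric series.
\end{proof}

\subsection{Algorithm description}

Take $\delta$ and an integer $L$ from Lemma~\ref{lem:formulas} with $\epsilon'=\epsilon/6$. A \emph{statistic} of $(\rho,\sigma)$ is a number
\[
\tr\bigl[\omega_0\,g_1(\omega_1)\cdots g_L(\omega_L)\bigr],\qquad\omega_0\in\{\rho,\sigma\},\quad\omega_i\in\{\rho,\sigma,\tau\},\quad g_i\in\calB.
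\]
There are $\poly(r)$ statistics, and they are invariant under isometries. Let $n=\lceil C_0m(m+D)\rceil$, and let $\eta>0$ be an accuracy to be chosen below.

\begin{algorithm}[Estimation in batches]\label{alg:main}\leavevmode
\begin{enumerate}
\item For each statistic, place $\omega_0$ in the probe and prepare $L$ groups of $n$ registers, the $i$th holding copies of $\omega_i$. A copy of $\tau$ is obtained by choosing $\rho$ or $\sigma$ with a fair coin.
\item Let $O=\widehat g_1\cdots\widehat g_L$, where $\widehat g_i$ acts on the probe and the $i$th group. In separate rounds, measure $(O+O^\dagger)/2$ and $(O-O^\dagger)/(2\mathrm i)$. Repeat and average to estimate the statistic to within $\eta$.
\item Find states $\rho',\sigma'$ of rank at most $r$ on $\C^{2r}$ whose statistics are all within $\eta$ of the estimates. Output the desired property of $(\rho',\sigma')$.
\end{enumerate}
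\end{algorithm}

The last step is a classical search, which we do not claim to be efficient.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
By Lemma~\ref{lem:variance}, the expectation of $O$ is the corresponding statistic. Averaging over one group at a time, starting from the middle of the product, bounds the expectations of $O^\dagger O$ and $OO^\dagger$ by $(m^2e^{O(D)})^L$. The squares of the two measured observables sum to $(O^\dagger O+OO^\dagger)/2$. By Chebyshev's inequality and a union bound, $\poly(r)e^{O(D)}/\eta^2$ copies make all estimates accurate with probability at least $2/3$.

On this event, a suitable pair $(\rho',\sigma')$ exists, because the true pair is supported on at most $2r$ dimensions. The statistics of any pair found in the last step are within $2\eta$ of the true ones. Apply Lemma~\ref{lem:filter} to $\rho,\sigma,\tau,\rho',\sigma'$, and $(\rho'+\sigma')/2$, and substitute the resulting polynomials into $\Psi$. Since $1$ and $1-x$ belong to $\calB$, this expresses $\Psi$ as a linear combination of statistics. The combination is the same for both pairs, and its total weight is at most $\poly(r)(4M/m)^{LD}$.

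We may therefore choose $\eta^{-1}=\poly(r)(4M/m)^{LD}$ so that the two values of $\Psi$ differ by at most $\epsilon/6$. By Lemma~\ref{lem:formulas}, the two values of $f$ then differ by at most $\epsilon/2$. This settles $D_{\mathrm{tr}}$ and $Q_\alpha$, and squaring settles $F$. For the spectrum, the bound holds for all $\phi$ at once, and the $\ell_1$ distance between sorted spectra equals $\sup_\phi|\tr\phi(\rho)-\tr\phi(\rho')|$ by Kantorovich--Rubinstein duality. In every case the total number $N$ of copies satisfies
\[
\log N=O\bigl(\log r+D\log(4M/m)\bigr).
\]

It remains to choose $m$. Each round uses $1+Ln=O(m(m+r^{1/3}))$ copies, since $D=O(r^{1/3})$. This is at most $t$ if
\[
m=\min\bigl\{r,\ \lfloor c_2t/r^{1/3}\rfloor,\ \lfloor c_2\sqrt t\rfloor\bigr\}
\]
for a small constant $c_2>0$, and $m\ge1$ once $t\ge Cr^{1/3}$. When $t\le r^{2/3}$, we have $D=O(r^{1/3})$ and $M/m=O(r^{2/3}/t)$. When $t>r^{2/3}$, we have $D=O(1+(r^2/t)^{1/4})$ and $M/m=O(1)$. In both cases $\log N=O(\Phi(r,t))$.
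\end{proof}

\appendix
\section{Miscellaneous facts}\label{sec:misc}

\paragraph{Equal-weight quadrature.} We use Kane's theorem~\cite[Proposition~20]{Kan15} in the form given in~\cite[Proposition~2.1]{GP17}. Let $w\ge0$ be integrable on the circle, with integral $I>0$. Suppose that the integer $N$ satisfies
\[
N>\frac I2\,\sup_p\frac{\int|p'|}{\int pw},
\]
where $p$ ranges over nonzero, nonnegative trigonometric polynomials of degree at most $D$. Then there are $N$ points $\theta_i$, not necessarily distinct, such that $\int pw=\frac IN\sum_ip(\theta_i)$ for every trigonometric polynomial $p$ of degree at most $D$.

\begin{lemma}\label{lem:kane}
Let $\nu$ be a measure on $[0,S]$ of integer mass $N$ such that $\nu\ge4D\,\nu_{\mathrm{arc}}$, where $\nu_{\mathrm{arc}}$ is the law of $S(1-\cos\theta)/2$ for a uniform angle $\theta$. Then there are $s_1,\dots,s_N\in[0,S]$ with $\sum_is_i^j=\int s^j\,d\nu$ for $0\le j\le D$.
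\end{lemma}
\begin{proof}
Lift $\nu$ to an even measure on the circle through $s=S(1-\cos\theta)/2$, and convolve it with a smooth probability density. The result has a density $w\ge4D/(2\pi)$ with integral $N$. Bernstein's inequality $\int|p'|\le D\int|p|$ bounds the supremum above by $\pi/2<2$, so Kane's theorem applies with $N$ points of weight one. Let the smoothing tend to zero and pass to a convergent subsequence of the $N$-tuples of points.
\end{proof}

\paragraph{Schur polynomials.} The following identities can be found in~\cite[Chapter~I]{Mac95}. The Cauchy identity reads
\begin{equation}\label{eq:cauchy}
\sum_\lambda s_\lambda(a)s_\lambda(z)=\exp\sum_{j\ge1}\frac{p_j(a)p_j(z)}j.
\end{equation}
The Littlewood--Richardson coefficients in $s_\mu s_\nu=\sum_\lambda c^\lambda_{\mu\nu}s_\lambda$ satisfy
\begin{equation}\label{eq:lr}
c^\lambda_{\mu\nu}\ge0,\qquad\sum_\lambda c^\lambda_{\mu\nu}\frac{f^\lambda}{|\lambda|!}=\frac{f^\mu}{|\mu|!}\,\frac{f^\nu}{|\nu|!}.
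\end{equation}
The hook-content formula states that $s_\lambda(1^\ell)=\frac{f^\lambda}{|\lambda|!}\prod_{(i,j)\in\lambda}(\ell+j-i)$, where $j-i$ is the content of the box $(i,j)$. The Murnaghan--Nakayama rule states that $p_js_\mu=\sum_\lambda\pm s_\lambda$, summed over all $\lambda$ obtained by adding a border strip of $j$ boxes to $\mu$. Given $j$ and either one of $\lambda,\mu$, the strip is determined by its top row. Among partitions with at most $h$ rows, there are therefore at most $h$ choices in each direction.

Finally, the RSK shape of a word of $n$ independent letters with law $x$ equals $\lambda$ with probability $f^\lambda s_\lambda(x)$. Its number of rows is the length of the longest strictly decreasing subsequence of the word (see, e.g.,~\cite{OW16}).

\end{document}
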